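# The Worst-Case Cost of Limiting Parallel Arcs in the Pickup and Delivery Problem with Divisible Pickups and Deliveries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the single-vehicle one-to-one pickup and delivery problem with divisible pickups and deliveries, an optimal route may traverse an arc many times. The compact formulation of Jargalsaikhan, Romeijnders, and Roodbergen (2021) therefore needs a number $r$ of parallel arcs, chosen in advance. We determine how much this choice can cost for $n$ locations, symmetric metric costs, and at most one request per ordered pair of locations. The worst-case ratio between the optimum of the formulation and the true optimum is $\Theta(n)$ for $r=1$ and $\Theta(1+\sqrt{n/r})$ for every $r\ge2$. In the Euclidean plane, it is $\Theta(n)$ for $r=1$ and $\Theta((n/r^2)^{1/3})$ for $2\le r\le\sqrt n/\log^3n$. Any rule that allocates arcs without consulting the costs needs $\Omega(n^3)$ arcs in the worst case to guarantee a constant ratio. For asymmetric costs, we prove a lower bound of $\Omega((n/(r\log n))^{2/3})$.

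**Keywords:** pickup and delivery problem • divisible pickups and deliveries • parallel arcs • worst-case analysis

## 1. Introduction

We study the one-to-one pickup and delivery problem with divisible pickups and deliveries, abbreviated $(PD)^3$. One capacitated vehicle carries loads from their origins to their destinations. Loads are neither split nor set down on the way, but different requests at a location may be handled during different visits.

Jargalsaikhan, Romeijnders, and Roodbergen (2021), henceforth JRR, give a compact integer linear programming formulation of this problem. Its arc variables are binary, so repeated travel from $u$ to $v$ requires parallel arcs. JRR observe that $\min\{b_u,b_v\}$ copies suffice, where $b_v$ is the number of requests with an endpoint at $v$. With $n$ locations, this rule can create $\Theta(n^3)$ arcs. They remark that fewer copies are usually enough, and their experiments use one.

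We ask how far the number of copies can be reduced if a guarantee is wanted. Unless stated otherwise, costs are symmetric and satisfy the triangle inequality, and each ordered pair of locations has at most one request. We obtain the following results.

- With one copy of each arc, the worst-case ratio to the true optimum lies between $n-1$ and $8n+4$. The lower bound holds on a line.
- With $r\ge2$ copies, the ratio is $\Theta(1+\sqrt{n/r})$. The second copy thus gains a factor of order $\sqrt n$, whereas each later doubling gains only a constant factor.
- In the Euclidean plane, the ratio is $\Theta((n/r^2)^{1/3})$ for $2\le r\le\sqrt n/\log^3 n$, and $O(\log n)$ for $r\ge\sqrt n$.
- The lower bounds for $r\ge 2$ hold with unit weights and acyclic requests. They also hold when $r$ is only the average number of copies, provided that copies are allocated without consulting the costs. Among such rules, the cubic arc count of JRR is optimal in order, even if any constant-factor loss is accepted.
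- Symmetry is needed for the square-root bound. With asymmetric costs, the ratio can be $\Omega((n/(r\log n))^{2/3})$.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 constructs the bad instances, Section 5 proves the upper bounds, and Section 6 lists what remains open.

## 2. Literature Review

We distinguish work on repeated arcs, on worst-case comparisons between routing models, and on the tools that we use.

For split delivery routing, the structural result of Dror and Trudeau (1989) makes repeated arcs between customers unnecessary. Nagy et al. (2015) find that this property fails when pickups and deliveries are divisible, and Bruck and Iori (2017) develop nonelementary formulations for the one-to-many-to-one setting. The $(PD)^3$ has been solved exactly by dynamic programming (Psaraftis 2011) and by the formulation of JRR. The sufficient number of copies given by JRR is the closest earlier result. We know of no earlier analysis of the worst-case loss from using fewer.

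Worst-case comparisons exist for other restrictions. Forbidding split deliveries at most doubles the cost (Archetti, Savelsbergh, and Speranza 2006). Forbidding intermediate unloading can cost a polynomial factor (Charikar and Raghavachari 1998, Nakao and Nagamochi 2008, Gupta et al. 2010). Our examples share a principle with the latter results: a full vehicle must call at many locations if its loads have distinct origin-destination pairs. Zhao and Xiao (2026) give recent approximation and hardness bounds for the dial-a-ride problem, and also group requests by blocks of origins and destinations. None of these results limits the use of an arc.

Our upper bounds adapt tour partitioning (Haimovich and Rinnooy Kan 1985, Altinkemer and Gavish 1987), the primal-dual forest algorithm of Goemans and Williamson (1995), and routing through intermediate nodes (Valiant and Brebner 1981). We select the intermediate nodes by the counting method of Rosenfeld (2020) and Wanless and Wood (2022). All adaptations are proved below. The only external result that we need is that $m$ points in a square of side $\ell$ have a tour of length $O(\ell\sqrt m)$ (Few 1955).

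## 3. Problem Formulation

Let $V=\{1,\dots,n\}$, $n\ge2$, be the locations, and let $0$ and $n+1$ be the depots. Except in Section 4.3, the costs $c(u,v)\ge0$ are symmetric and satisfy the triangle inequality. Request $k\in K$ has origin $o_k\in V$, destination $d_k\in V\setminus\{o_k\}$, weight $q_k\in[0,Q]$, and *length* $c_k=c(o_k,d_k)$. Here $Q>0$ is the capacity.

Every location is an endpoint of some request, and the ordered pairs $(o_k,d_k)$ are distinct. Some assumption of the latter kind is necessary, because more than $r(n-1)$ full loads with one origin cannot be served with $r$ copies of each arc.

A *route* is a walk from $0$ to $n+1$ with all inner nodes in $V$. Each request is loaded during a visit to its origin and stays on board until a later visit to its destination. The weight on board never exceeds $Q$. The vehicle may pass through a location without serving it.

**Definition 1.** Let $\mathrm{OPT}$ be the minimum cost of a route. Let $\mathrm{OPT}_r$ be the minimum over routes that traverse each arc $(u,v)$ at most $r$ times. We write $\pi(n,r)$ for the smallest factor such that $\mathrm{OPT}_r\le\pi(n,r)\,\mathrm{OPT}$ on all instances with at most $n$ locations. We define $\pi_E(n,r)$ likewise for Euclidean distances in the plane.

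Thus $\mathrm{OPT}_r$ is the value of the JRR formulation with $r$ copies of each arc. Our examples place several locations at one point. This is only a convenience, because both optima are continuous in the costs.

We abbreviate $L=\mathrm{OPT}$. Shortcutting an optimal route gives a path through $V$ of length at most $L$, which we call the *base path*. Moreover,

$$
c(u,v)\le L\quad\text{for all nodes }u,v,\qquad\qquad \sum_{k\in K}q_kc_k\le QL. \tag{1}
$$

The second inequality holds because request $k$ is carried over a distance of at least $c_k$. Logarithms have base two, and all constants hidden in asymptotic notation are absolute.

**Example 1.** The bound of JRR can be attained exactly. Place $u$ and $v$ at point $0$ of a line, and place $w_1,\dots,w_b$ and the depots at point $1$. Let $Q=1$, with unit requests $(w_i,u)$ and $(v,w_i)$ for all $i$. Then $b_u=b_v=b$, and the sequence $w_1,u,v,w_2,\dots,w_b,u,v,w_1$ serves all requests at cost $2b$.

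A stay at point $0$ handles at most two requests, and handles two only if it traverses $(u,v)$. Hence $\mathrm{OPT}_r\ge2(2b-r)$, so all $b$ copies are needed.

## 4. Lower Bounds

Example 1 exhibits a loss below a factor of two. In this section we show that the loss can be polynomial in $n$.

### 4.1. One Copy of Each Arc

With one copy, full loads can occupy all the cheap arcs.

**Proposition 1.** *We have $\pi_E(n,1)\ge n-1$, even on a line.*

**Proof.** Place a set $S$ of $p=n-1$ locations and the depots at point $0$, and a location $z$ at point $1$. Let $Q=p$. Each ordered pair in $S$ has a request of weight $Q$, and each $v\in S$ has a unit request to $z$. Serving the full loads first and then all unit requests together costs $2$.

Consider a route that repeats no arc and visits $z$ exactly $b$ times. Its cost is $2b$. Assign to each of the $p^2$ requests the first arc on which it is carried. These arcs are distinct, because full loads travel alone and the unit requests have different origins. All of them lead from $S$ to $V$, and the route has at most $p(p-1)+b$ such arcs. Hence $b\ge p$. □

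### 4.2. Several Copies of Each Arc

We first bound the number of moves in any route.

**Lemma 1.** *If all weights equal one, then every route makes at least $|K|/\sqrt{2Q}$ moves between locations.*

**Proof.** Suppose that it makes $M$ such moves. For each $i\ge1$, at most $M$ requests are on board for exactly $i$ moves, because the first move then determines both endpoints. The $j$th shortest ride therefore has at least $j/M$ moves. Summing over $j$ gives $|K|^2/(2M)\le QM$. □

In the next theorem, the numbers of copies may depend on the requests and the capacity, as they do in the rule of JRR.

**Theorem 1.** *Let $r,g\ge1$ be integers and $a=10rg+1$. Consider either*

(i) *$n=ag$ and $Q=g^2$, or*

(ii) *$n=a^2g$ and $Q=a^2g^2$.*

*Let there be a unit request from $u$ to $v$ for all $u<v$ in $V$. Fix any numbers of copies whose average over the ordered pairs of locations is at most $r$. In case (i), there are symmetric metric costs for which every route respecting these numbers costs at least $(g/4)\,\mathrm{OPT}>0$. In case (ii), there are planar Euclidean costs for which every such route costs at least $(g/12)\,\mathrm{OPT}>0$.*

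**Proof.** Partition $V$ uniformly at random into clusters of size $g$. The expected number of arc copies inside clusters is at most $rn(g-1)\le n(a-1)/10$. Fix a partition that meets this bound. We will assign cost zero inside clusters and cost at least one between clusters.

In both cases, $n-1\ge(a-1)\sqrt Q$. By Lemma 1, every route makes at least $n(a-1)/(2\sqrt2)$ moves. A route respecting the numbers of copies therefore costs at least

$$
n(a-1)\Big(\frac1{2\sqrt2}-\frac1{10}\Big)\ge\frac{n(a-1)}4. \tag{2}
$$

In case (i), put the $a$ clusters at mutual distance one, with the depots in one of them. Follow an Euler tour of the complete directed graph on the clusters. Each step carries all requests from the current cluster to the next, of which there are at most $Q$. Requests inside clusters are free. Hence $\mathrm{OPT}\le a(a-1)$.

In case (ii), put the clusters on an $a\times a$ unit grid, with the depots at the left end of a row. Follow an Euler tour of the complete directed graph on the rows, including loops. For step $(i,j)$, traverse row $i$ from left to right and load all requests for row $j$. There are at most $(ag)^2=Q$ of them. Then move to row $j$ and deliver from right to left. Hence $\mathrm{OPT}\le3a^2(a-1)$.

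Comparing these bounds with (2) proves both claims. □

Because $n\le11rg^2$ in case (i) and $n\le121r^2g^3$ in case (ii), we obtain

$$
\pi(n,r)\ge\frac14\Big\lfloor\sqrt{\frac n{11r}}\Big\rfloor,
\qquad
\pi_E(n,r)\ge\frac1{12}\Big\lfloor\Big(\frac n{121r^2}\Big)^{1/3}\Big\rfloor. \tag{3}
$$

**Remark 1.** Fix a desired ratio $C$, take $g>4C$ in case (i), and let $r$ grow. A rule that does not consult the costs and guarantees ratio $C$ must create more than $rn(n-1)\ge n^2(n-1)/(11g^2)$ arcs on these instances. The rule of JRR achieves ratio one with at most $2n(n-1)^2$ arcs between locations.

### 4.3. Asymmetric Costs

The next example shows that the square-root bound of Section 5 needs symmetry.

**Proposition 2.** *For all integers $r\ge1$ and $g\ge4$, there is an instance with $n=O(rg^3\log g)$ locations and asymmetric costs satisfying the triangle inequality such that $\mathrm{OPT}_r\ge(g^2/10)\,\mathrm{OPT}>0$. The worst-case ratio for such costs is therefore $\Omega((n/(r\log n))^{2/3})$.*

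**Proof.** Let $H=\sum_{i=1}^g1/i$, $a=\lceil8rH\rceil$, and $s=g^2+1$. Define a partial order with $s$ layers, each consisting of $a$ mutually incomparable chains of $g$ locations. Every location precedes all locations in later layers. The starting and ending depots are the least and greatest elements. Set $c(u,v)=0$ if $u\preceq v$, and $c(u,v)=1$ otherwise. Transitivity gives the triangle inequality.

Each location has a unit request to every location in the next layer, giving $a^2g^4$ requests. Let $Q=g^2$.

For each pair $(i,j)$, make one increasing pass through chain $i$ of the odd layers and chain $j$ of the even layers. This pass can serve all requests between its consecutive chains, because at each location of an inner layer it unloads $g$ requests and then loads $g$. Thus $0<\mathrm{OPT}\le a^2-1$.

Now consider a route of cost $P$ that traverses each arc at most $r$ times. Its arcs of cost one carry at most $Pg^2$ requests and divide it into $P+1$ increasing passes. Let $x_{pl}$ be the number of locations that pass $p$ visits in layer $l$. The number of requests served within passes is at most

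$$
\sum_{p,l}x_{pl}x_{p,l+1}\le\sum_{p,l}x_{pl}^2\le2s(P+1)+2\sum_{p,l:\,x_{pl}\ge1}(x_{pl}-1)^2 .
$$

Give weight $1/i$ to an arc that advances $i$ positions in a chain. By the Cauchy–Schwarz inequality, a pass through $x\ge1$ locations of a chain uses weight at least $(x-1)^2/g$ there. Each of the $sa$ chains supplies weight at most $rgH$. The last term above is therefore at most $2sarg^2H\le a^2g^4/2$.

It follows that $a^2g^4/2\le5g^2(P+1)$. Hence $P\ge a^2g^2/10-1\ge(g^2/10)(a^2-1)$. □

## 5. Upper Bounds

We return to symmetric costs. The following construction is used for every value of $r$.

**Lemma 2.** *Let $D$ be a set of unordered pairs of locations, with total cost $c(D)$. Some closed walk of cost at most $2L+2c(D)$ traverses each pair in $D$ or on the base path once in each direction, and uses no other arcs. It can serve all requests on these pairs so that the vehicle is empty at some moment of every visit.*

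**Proof.** The bidirected graph of these pairs is connected and Eulerian. Follow an Euler tour and carry each request on its own arc. □

### 5.1. One Copy of Each Arc

**Theorem 2.** *We have $n-1\le\pi_E(n,1)\le\pi(n,1)\le8n+4$.*

**Proof.** By Proposition 1, only the last inequality remains. Let $\sigma=Q/(n+1)$, and let $D$ contain the pairs that have a request heavier than $\sigma$. Construct the walk of Lemma 2, and call the pairs that it uses *reserved*.

In each component of the graph of unreserved pairs, choose a spanning tree and walk around it, using each edge once in each direction. Requests on tree edges are carried on their own arcs. Order the locations of the component by their first visit on this walk. Call a remaining request *forward* if its origin precedes its destination, and *backward* otherwise. Each destination has a forward list and a backward list of requests, both ordered by origin.

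To *mark* a list, lay out its weights as consecutive half-open intervals and choose a randomly shifted grid of spacing $\sigma$. Mark the last request and every request whose interval contains a grid point. Every run of unmarked requests weighs less than $\sigma$. The interval of request $k$ contains a grid point with probability $q_k/\sigma$. For some shift, the marked requests therefore have total length at most $L+\sum q_kc_k/\sigma$, where the sum is over the list.

First mark the forward lists. Whenever $(v,w)$ is marked, remove the opposite request, if there is one, from its backward list. Then mark the backward lists. No pair now has two marked requests.

When the tree walk first reaches $v$, load the unmarked listed requests from $v$. For each marked request $(v,w)$, make the round trip $v,w,v$. It delivers this request and everything else on board for $w$, and it brings back the opposite request if that was removed.

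All requests are served, because each list ends with a marked request. The vehicle holds less than $\sigma$ of unmarked weight per destination and at most one further request, so its load is at most $Q$. No arc is repeated, because reserved pairs, tree edges, and marked pairs are distinct.

Insert these closed walks into the walk of Lemma 2 at moments when the vehicle is empty, and add the depot arcs. There are at most $2n$ lists and $n-1$ tree edges. By (1), the cost is at most

$$
2L+\frac2\sigma\sum_kq_kc_k+4nL+2(n-1)L+2L\le(8n+4)L. \qquad\square
$$

### 5.2. From Plans to Routes

From now on, $r\ge2$. We reserve one copy of each arc for Lemma 2 and use the other copies to divert repeated moves through nearby locations. For real $j\ge1$, let $R_v(j)$ be the smallest radius around $v$ that contains at least $j$ other locations. Set $R_v(j)=\infty$ if $j>n-1$.

**Lemma 3.** *Let $W$ be a walk in $V$ that visits each $v$ at most $t_v$ times, and let $m\ge1$ be an integer. Suppose that*

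$$
A=4\sum_{v:\,t_v>0}t_vR_v(1+16t_v/m)
$$

*is finite. Then inserting one location into each move of $W$ yields, at additional cost at most $A$, a walk that traverses each arc at most $m$ times.*

**Proof.** Consider a move $(u,v)$, and let $z$ be an endpoint with the larger value of $t_z$. Choose $j=\lceil16t_z/m\rceil$ locations $w\notin\{u,v\}$ within distance $R_z(1+16t_z/m)$ of $z$. An *option* for the move is a pair $(w,i)$ with $1\le i\le m$. It uses copy $i$ of $(u,w)$ and of $(w,v)$, and adds cost at most $2c(z,w)$. Each visit belongs to at most two moves, so any selection of options adds at most $A$.

Give each option of this move the weight $2/(mj)\le1/(8\max\{t_u,t_v\})$. The options of a move have total weight $2$. A given copy of an arc $(a,b)$ is used only by moves leaving $a$ or entering $b$, and by at most one option of each. The options using it thus have total weight at most $1/4$. Say that options of different moves *conflict* if they share an arc copy. Each option conflicts with options of total weight at most $1/2$.

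For a set $S$ of moves, let $Z(S)$ be the sum, over conflict-free selections of one option per move in $S$, of the product of their weights. We show by induction on $|S|$ that $Z(S)\ge Z(S-e)$ for every $e\in S$.

Extending the conflict-free selections for $S-e$ in all possible ways gives total weight $2Z(S-e)$. An extension fails only if its option for $e$ conflicts with its option for some $e'\in S-e$. Once these two options are fixed, the other moves contribute at most $Z(S-e-e')\le Z(S-e)$. The failing extensions therefore weigh at most $2\cdot\frac12\cdot Z(S-e)$, which proves the claim.

Because $Z(\emptyset)=1$, a conflict-free selection for all moves exists. □

We next introduce a way to account for these diversions. Let $\kappa\ge2$ be a constant, to be fixed later.

**Definition 2.** A *stop* loads or unloads some requests at one location. A *trip* is a sequence of stops that respects the capacity and starts and ends with an empty vehicle. Its length includes the return to its first stop, and it may repeat arcs freely.

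A *plan* for a set of requests consists of trips that serve each of them once, together with a *rank* $j_s\in[1,\infty]$ for each stop $s$. If $s$ is at $v$ and the longest request that it handles has length $\lambda_s$, then its *price* is

$$
p_s=\min\{\lambda_s,R_v(\kappa j_s)\}.
$$

The *cost* of the plan is the sum of all trip lengths and prices. Its *congestion* is $\max_v\sum_{s\text{ at }v}1/j_s$.

Cost and congestion are subadditive when plans are combined. Both are unchanged when all requests and trips are reversed.

**Lemma 4.** *If $K$ has a plan of cost $C$ and congestion at most $\kappa r/256$, then $\mathrm{OPT}_r=O(L+C)$.*

**Proof.** Call a stop *covered* if $p_s=\lambda_s$. Simultaneously delete all covered stops that handle fewer than $136$ requests, together with those requests. The deleted requests have total length at most $136C$. Lemma 2 serves them at cost $O(L+C)$ with one copy of each arc.

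Concatenate the remaining trips in the order in which their first stops occur on the base path. This gives a walk $W$ of cost at most $C+L$. Let $t_v$ be its number of stops at $v$. We claim that, if $t_v>0$, at least $t_v/4$ of these stops have price at least $R_v(1+32t_v/r)$.

Suppose first that at least $t_v/2$ of the stops are not covered. By the congestion bound, at most $t_v/4$ stops have $\kappa j_s<64t_v/r$. At least $t_v/4$ uncovered stops therefore satisfy

$$
\kappa j_s\ge\max\{2,64t_v/r\}\ge1+32t_v/r,
$$

and the claim follows.

Otherwise, $b\ge t_v/2$ of the stops are covered. Let $p$ be the $\lceil b/2\rceil$th smallest of their prices. In the original plan, the $\lceil b/2\rceil$ cheapest of them handle at least $34t_v$ requests, all of length at most $p$. These requests have at least $17t_v$ distinct endpoints other than $v$. Hence $p\ge R_v(17t_v)\ge R_v(1+32t_v/r)$. At least $b/2$ stops have price at least $p$, so the claim holds again.

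Apply Lemma 3 with $m=r-1\ge r/2$. By the claim, the additional cost is at most $16C$. Precede the resulting walk by the closed walk of Lemma 2, started at the same location, and add the depot arcs. □

The next lemma bounds sums of prices.

**Lemma 5.** *Let $U\subseteq V$, $j\ge1$, and $\ell\ge0$.*

(i) *If $U$ lies on a closed walk of length $f$, then $\sum_{v\in U}\min\{\ell,R_v(j)\}\le2j(f+\ell)$.*

(ii) *If $U$ lies in a square of side $3\ell$ in the plane, then the same sum is $O(\ell\sqrt{j|U|})$.*

**Proof.** (i) If $|U|\le\lceil j\rceil$, the sum is at most $\lceil j\rceil\ell$. Otherwise, shortcut the walk to a cycle on $U$. Then $R_v(j)$ is at most the length of the $\lceil j\rceil$ edges following $v$, and these lengths sum to at most $\lceil j\rceil f$.

(ii) Let $x_v=\min\{\ell,R_v(j)\}$, and draw an open disk of radius $x_v/2$ around each $v\in U$. Among the disks containing a given point, let the largest have center $v$. The other centers are closer to $v$ than $R_v(j)$, so there are fewer than $j$ of them. Comparing areas gives $\sum_vx_v^2=O(j\ell^2)$, and the Cauchy–Schwarz inequality completes the proof. □

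### 5.3. Long and Short Requests

Fix $\rho\ge1$ and $T=\lceil r\rho\rceil$, so that $r\rho\le T\le2r\rho$. Take an optimal route and remove its depot arcs. By advancing deliveries and postponing pickups, we may assume that neither endpoint of a request is visited strictly between its pickup and its delivery.

The visits to $v$ cut the route into pieces, which we call the *excursions* of $v$. They include the pieces before the first visit and after the last. The *reach* of an excursion is the largest distance from $v$ to a location on it.

**Definition 3.** Let $\Delta_v$ be the $T$th largest reach among the excursions of $v$, or zero if there are fewer than $T$. Request $k$ is *long* if $c_k>\max\{\Delta_{o_k},\Delta_{d_k}\}$, and *short* otherwise.

The long requests can keep their places in the optimal route.

**Lemma 6.** *The long requests have a plan of congestion at most $2r$ and cost $O(\kappa\rho L)$.*

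**Proof.** Follow the optimal route. At each visit, make a delivery stop if long requests are unloaded, and then a pickup stop if long requests are loaded. This is one trip of length at most $2L$. Give all stops rank $\rho$.

A pickup stop at $v$ starts an excursion of reach greater than $\Delta_v$, and a delivery stop ends one. There are at most $T-1<r\rho$ stops of each kind at $v$, so the congestion is at most $2r$.

Let $j=\lceil\kappa\rho\rceil$. From a pickup stop at $v$, scan the route forward until it ends, returns to $v$, or has reached $j$ distinct other locations. In the first two cases, all requests loaded at the stop are delivered during the scan. In the third, the scan has length at least $R_v(\kappa\rho)$. In every case, the price is at most the length of the scan.

The scans containing a given move start at distinct locations. The earliest of them has passed all the other starting locations without ending, so there are at most $j$ such scans. The pickup prices thus sum to at most $jL$. Scanning backward gives the same bound for deliveries. □

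For the short requests, we use a forest whose length is only a small fraction of $L$.

**Lemma 7.** *There is a spanning forest of $V$ of length at most $2L/T$ in which every $v$ belongs to a tree of length at least $\Delta_v$.*

**Proof.** Call a nonempty set $S\subseteq V$ *active* if $\operatorname{diam}(S)<\Delta_v$ for some $v\in S$. In that case, $T$ excursions of $v$ contain a location outside $S$, so the optimal route crosses the cut $\delta(S)$ at least $T$ times. The set $V$ is inactive, and so is any union of inactive sets. It suffices to find a forest of length at most $2L/T$ whose components are inactive.

Start with no edges and with $y_S=0$ for all $S$. Raise $y_S$ at unit rate for all active components. When an edge $e$ leaving an active component satisfies $\sum_{S:e\in\delta(S)}y_S=c(e)$, insert it. Stop when all components are inactive. Throughout, $\sum_{S:e\in\delta(S)}y_S\le c(e)$ holds for every edge. Summing along the optimal route gives $T\sum_Sy_S\le L$.

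Examine the edges in reverse order of insertion, and delete an edge if all components remain inactive. Let $F$ be the result. Then $c(F)=\sum_Sy_S|F\cap\delta(S)|$. To obtain $c(F)\le2\sum_Sy_S$, we show that at every moment of the growth phase, the active components have average degree at most two in $F$.

Let $F_0$ be the edges inserted before that moment. Take a component $C$ of $F_0\cup F$, which is inactive, and contract the components of $F_0$ inside it. This gives a tree, and we may assume that it has at least two nodes.

Let $S$ be an inactive leaf, attached by the edge $e$. When $e$ was examined, all of $F_0\cup F$ was present and $e$ was retained. Hence $(F_0\cup F)-e$ has an active component, which must be $C\setminus S$. It follows that $\operatorname{diam}(C\setminus S)<\operatorname{diam}(C)$. Thus $S$ contains one of two fixed locations that realize the diameter of $C$.

The tree therefore has at most two inactive leaves. If it has $a$ active and $b$ inactive nodes, then the active degrees sum to at most $2(a+b)-2-(2b-2)=2a$. □

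Let $K'$ be the set of requests with $c_k\le\Delta_{o_k}$. Each is no longer than the tree containing its origin. Our plans for $K'$ use only this property, the length of the forest, and (1). By reversal, they therefore also apply to the other short requests.

### 5.4. General Symmetric Costs

**Lemma 8.** *If $\rho=1+\sqrt{n/r}$, then $K'$ has a plan of congestion at most $2r$ and cost $O(\kappa\rho L)$.*

**Proof.** Let $h=\lceil n/T\rceil\le\rho$ and $\sigma=Q/(2h)$. Give each request heavier than $\sigma$ its own trip, with stops of rank $\infty$. By (1), these trips cost $O(hL)$, including prices.

For the other requests, partition $V$ into $T$ classes of at most $h$ destinations. Consider a tree of length $f$, and order its locations on a cycle of length at most $2f$. For each destination $w$, list the requests from this tree to $w$ in cycle order. Cut the list into consecutive batches of weight in $[\sigma,2\sigma)$, allowing the last batch to be lighter.

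For each class, make one trip around the cycle. At each location, a stop of rank $\rho$ loads its requests for that class. Whenever a batch is complete, make a detour and deliver it at a stop of rank $\infty$. At most one batch per destination is on board, so the load is at most $2h\sigma=Q$. Each location has at most $T$ stops of finite rank, so the congestion is at most $T/\rho\le2r$.

By Lemma 5(i), the cycle and the pickup prices of one trip cost $O(\kappa\rho f)$. Summing over classes and trees gives $O(\kappa\rho L)$.

Let $\lambda_B$ be the largest request length in batch $B$. The detour and the delivery price of $B$ cost at most $3\lambda_B$. For the last batch of a list, $\lambda_B\le f$. Any other batch contains a request of length at most $\sum_{k\in B}q_kc_k/\sigma$, and $\lambda_B$ exceeds that length by at most the length of the cycle segment spanned by $B$. These segments are disjoint within a list. Consequently,

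$$
\sum_B\lambda_B\le\frac{QL}\sigma+3n\cdot\frac{2L}T\le8hL. \qquad\square
$$

We can now determine the worst-case ratio.

**Theorem 3.** *For all $n\ge2$ and $r\ge2$, we have $\pi(n,r)=\Theta(1+\sqrt{n/r})$.*

**Proof.** The lower bound follows from (3) and $\pi(n,r)\ge1$. For the upper bound, take $\rho=1+\sqrt{n/r}$ and combine Lemma 6 with Lemma 8 and its reversed version. The resulting plan has congestion at most $6r$ and cost $O(\kappa\rho L)$. Apply Lemma 4 with $\kappa=1536$. □

### 5.5. Euclidean Costs in the Plane

In the plane, we group the short requests by both endpoints. The next lemma treats one group.

**Lemma 9.** *Consider requests of length at most $\ell$ and total weight $xQ$, with all endpoints in a square of side $3\ell$. Let $\nu$ be their number of origins plus their number of destinations, and suppose that the origins have a tour of length $f$. Let $t,t',j,j'\ge1$ be real numbers with $tt'\ge x$. Then these requests have a plan whose cost is $O(\kappa)$ times*

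$$
tt'\ell+t\min\{j(f+\ell),\ \ell\sqrt{j\nu}\}+t'\ell\sqrt{j'\nu}. \tag{4}
$$

*Its stops of finite rank are $O(t)$ stops of rank $j$ per origin and $O(t')$ stops of rank $j'$ per destination.*

**Proof.** Take shortest tours of the origins and of the destinations. Both have length $O(\ell\sqrt\nu)$, and the first has length at most $f$.

Cut the first tour greedily into consecutive blocks, each being a single location or having outgoing weight at most $tQ$. Two consecutive blocks together weigh more than $tQ$, so there are at most $2t'+1$ blocks. Likewise, cut the second tour into at most $2t+1$ blocks with threshold $t'Q$.

For each pair of blocks, pack the requests between them into at most $1+2w/Q$ vehicle loads, where $w$ is their weight. Each load gets one trip, through the origin block and then the destination block. There are $O(tt')$ trips, and each travels $O(\ell)$ outside its two blocks.

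An origin block with several locations takes part in at most $(2t+1)+2t$ trips, and we give its stops rank $j$. Similarly, a destination block with several locations takes part in $O(t')$ trips, with stops of rank $j'$. The $O(tt')$ stops in single-location blocks get rank $\infty$ and have price at most $\ell$. Adding the lengths and applying Lemma 5 to the other prices gives (4). □

We apply this construction at every length scale. The scales must share the available copies, which is the purpose of the factors $\theta_i$ below.

**Lemma 10.** *In the plane, let $2\le r\le n$ and $\rho=1+(n/r^2)^{1/3}$. Then $K'$ has a plan of congestion $O(r)$ and cost $O(\kappa(\rho+\sqrt\rho\log n)L)$.*

**Proof.** Requests of length zero get their own trips, with ranks $\infty$, at no cost. We may assume that $L>0$. The choice of $\rho$ gives

$$
\sqrt n\le r\rho^{3/2}\le T\sqrt\rho. \tag{5}
$$

For an integer $i$, let $\ell=2^iL/T^2$. *Scale $i$* consists of the requests in $K'$ with length in $(\ell/2,\ell]$. All lengths in $K'$ are at most $2L/T$, so only scales $i<\Lambda:=\log(4T)=O(\log n)$ occur.

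Tile the plane with half-open squares of side $\ell$, and group the requests of scale $i$ by the square containing their origin. For a nonempty group $G$, define $x_G,\nu_G,f_G$ as in Lemma 9, using a shortest tour. Let $\phi_i=\sum_Gx_G\ell$. With sums over $G$ taken within one scale, we have

$$
\sum_i\phi_i\le2L,\qquad\sum_G\nu_G\le10n,\qquad\sum_G(f_G+\ell)=O(L/T). \tag{6}
$$

The first bound follows from (1). The second holds because a location is an origin in at most one group and a destination in at most nine.

For the third bound, note that every tree containing an origin of this scale is longer than $\ell/2$. The closed walks around these trees can thus be cut into $O(L/(T\ell))$ curves of length at most $\ell$. Each curve meets $O(1)$ squares. The origins in a square met by $b\ge1$ curves have a tour of length $O(b\ell)$. This proves (6).

Define

$$
\theta_i=\begin{cases}2^{i/4},&i\le0,\\ \max\{2^{-i/4},1/\Lambda\},&0<i<\Lambda.\end{cases}
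$$

Then $\theta_i\le1$ and $\sum_i\theta_i=O(1)$. Apply Lemma 9 to each group, with $t,t'$ chosen below and

$$
j=1+\frac t{\theta_ir},\qquad j'=1+\frac{t'}{\theta_ir}.
$$

Scale $i$ contributes $O(\theta_ir)$ to the congestion, so the total is $O(r)$. It remains to sum (4).

*Scales $i\le0$.* Take $t=t'=\max\{1,\sqrt{x_G}\}$. Because $j=j'\le(1+t/r)/\theta_i$, expression (4) is

$$
O\Big(x_G\ell+\theta_i^{-1/2}\ell\sqrt{\nu_G}\,\big(1+x_G^{1/2}+x_G^{3/4}r^{-1/2}\big)\Big).
$$

Let $X=L/\ell=2^{-i}T^2$. By (6), there are $O(X)$ groups and $\sum_Gx_G\le2X$. The Cauchy–Schwarz inequality bounds the sum over the groups by

$$
O\Big(\phi_i+\theta_i^{-1/2}L\sqrt n\,\big(X^{-1/2}+X^{-1/4}r^{-1/2}\big)\Big).
$$

By (5) and $T\ge r\rho$, we have $\sqrt nX^{-1/2}\le2^{i/2}\sqrt\rho$ and $\sqrt nX^{-1/4}r^{-1/2}\le2^{i/4}\rho$. The scale thus contributes $O(\phi_i+2^{i/8}\rho L)$, and these contributions sum to $O(\rho L)$.

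*Scales $0<i<\Lambda$.* Take $t=\theta_iT$ and $t'=1+x_G/t$. Here $t\ge T(4T)^{-1/4}\ge1$, because $T\ge2$. Also, $j=1+T/r\le3\rho$. By (6), the first two terms of (4) sum over the groups to $O(\phi_i+\theta_i\rho L)$.

For the third term, $x_G\le2^{1-i}T^2$ and $2^{-i}T>1/4$ give $t'=O(2^{-i}T/\theta_i)$. Hence

$$
\sqrt{j'}=O\big(1+2^{-i/2}\sqrt\rho/\theta_i\big),
\qquad
\sum_Gt'\ell=O\big((L+\phi_i/\theta_i)/T\big).
$$

By (5), $\sqrt{\nu_G}=O(T\sqrt\rho)$. Using both $\theta_i\ge1/\Lambda$ and $\theta_i\ge2^{-i/4}$, we find that the third terms sum to

$$
O\big(\sqrt\rho\,(L+\Lambda\phi_i)+\rho\,(2^{-i/4}L+\phi_i)\big).
$$

Summing all three terms over the fewer than $\Lambda$ positive scales gives $O((\rho+\sqrt\rho\,\Lambda)L)$. □

**Theorem 4.** *Let $n\ge2$, $r\ge2$, and $\rho=1+(n/r^2)^{1/3}$. Then*

$$
\pi_E(n,r)=\Omega(\rho)\qquad\text{and}\qquad\pi_E(n,r)=O(\rho+\sqrt\rho\log n).
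$$

*In particular, $\pi_E(n,r)=\Theta((n/r^2)^{1/3})$ for $2\le r\le\sqrt n/\log^3n$, and $\pi_E(n,r)=O(\log n)$ for $r\ge\sqrt n$.*

**Proof.** The lower bound follows from (3) and $\pi_E(n,r)\ge1$. For the upper bound, we may assume $r\le n$, because $\mathrm{OPT}_r$ is nonincreasing in $r$ and $1\le\rho\le2$ for $r\ge n$.

Combine Lemma 6 with Lemma 10 and its reversed version. The congestion is $O(r)$, with a constant independent of $\kappa$, so Lemma 4 applies for a sufficiently large constant $\kappa$. Finally, $r\le\sqrt n/\log^3n$ implies $\rho\ge\log^2n$, and $r\ge\sqrt n$ implies $\rho\le2$. □

## 6. Discussion

We have determined, up to constant factors, the worst-case cost of limiting parallel arcs in the $(PD)^3$ with symmetric metric costs and distinct origin-destination pairs. The order of the JRR bound cannot be improved, even when only a constant-factor guarantee is required. A second copy nevertheless lowers the worst-case ratio from order $n$ to order $\sqrt n$, and to order $n^{1/3}$ in the plane. These are worst-case statements, so they are consistent with few copies being enough on typical test instances.

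Two gaps remain. In the plane, our bounds differ by a factor of at most $O(\log n)$ when $r>\sqrt n/\log^3n$. In particular, $\Omega(\sqrt n)$ copies are necessary for a constant ratio, but we do not know whether $O(\sqrt n)$ copies suffice. For asymmetric costs, Proposition 2 rules out the square-root bound, and we have no matching upper bound.

## References

Altinkemer K, Gavish B (1987) Heuristics for unequal weight delivery problems with a fixed error guarantee. *Oper. Res. Lett.* 6(4):149–158.

Archetti C, Savelsbergh MWP, Speranza MG (2006) Worst-case analysis for split delivery vehicle routing problems. *Transportation Sci.* 40(2):226–234.

Bruck BP, Iori M (2017) Non-elementary formulations for single vehicle routing problems with pickups and deliveries. *Oper. Res.* 65(6):1597–1614.

Charikar M, Raghavachari B (1998) The finite capacity dial-a-ride problem. *Proc. 39th IEEE Sympos. Foundations Comput. Sci.*, 458–467.

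Dror M, Trudeau P (1989) Savings by split delivery routing. *Transportation Sci.* 23(2):141–145.

Few L (1955) The shortest path and the shortest road through $n$ points. *Mathematika* 2(2):141–144.

Goemans MX, Williamson DP (1995) A general approximation technique for constrained forest problems. *SIAM J. Comput.* 24(2):296–317.

Gupta A, Hajiaghayi M, Nagarajan V, Ravi R (2010) Dial a ride from $k$-forest. *ACM Trans. Algorithms* 6(2):41.

Haimovich M, Rinnooy Kan AHG (1985) Bounds and heuristics for capacitated routing problems. *Math. Oper. Res.* 10(4):527–542.

Jargalsaikhan B, Romeijnders W, Roodbergen KJ (2021) A compact arc-based ILP formulation for the pickup and delivery problem with divisible pickups and deliveries. *Transportation Sci.* 55(2):336–352.

Nagy G, Wassan NA, Speranza MG, Archetti C (2015) The vehicle routing problem with divisible deliveries and pickups. *Transportation Sci.* 49(2):271–294.

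Nakao Y, Nagamochi H (2008) Worst case analysis for pickup and delivery problems with transfer. *IEICE Trans. Fundamentals* E91-A(9).

Psaraftis H (2011) A multi-commodity, capacitated pickup and delivery problem: The single and two-vehicle cases. *Eur. J. Oper. Res.* 215(3):572–580.

Rosenfeld M (2020) Another approach to non-repetitive colorings of graphs of bounded degree. *Electron. J. Combin.* 27(3):P3.43.

Valiant LG, Brebner GJ (1981) Universal schemes for parallel communication. *Proc. 13th ACM Sympos. Theory Comput.*, 263–277.

Wanless IM, Wood DR (2022) A general framework for hypergraph coloring. *SIAM J. Discrete Math.* 36(3):1663–1677.

Zhao J, Xiao M (2026) Approximation and inapproximability of non-preemptive dial-a-ride. Preprint, arXiv:2610.30021.
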